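# Almost Lattice Cones in Finite Dimensional Normed Spaces: A Dimension-Free Error Bound under Solidity and a Logarithmic One under Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a convex cone whose order is almost a lattice order must be close to a lattice cone. For a pointed solid closed convex cone in a finite dimensional normed space, we bound the distance to the simplicial cones by a constant times the error with which suprema of pairs exist. The constant depends on the normality and solidity indices, but not on the dimension. If the modulability and sharpness indices are prescribed instead, the estimate holds in dimension $n$ with an extra factor of order $\log n$, and this order is optimal. Normality and modulability alone give no dimension-free estimate, even in Euclidean spaces. The first estimate fails in some separable Banach spaces.

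Mathematics Subject Classifications: 46B40, 46B08, 52A20.

Key Words: Lattice cones, simplices, normality index, solidity index, error bounds.

## 1 Introduction

Iusem and Seeger [7] attach numerical indices to normality, modulability, solidity and sharpness, and use them to estimate how far a convex cone can be perturbed before it loses one of these properties. The lattice property is of a different nature, since an arbitrarily small perturbation can destroy it. The quantitative question then runs in the opposite direction. If suprema exist up to a small error, is there a true lattice cone nearby? In a fixed finite dimensional space, compactness gives a qualitative answer. We look for estimates governed by the indices of [7], and for their dependence on the dimension.

Let $X$ be a real Banach space with closed unit ball $B_X$, and let $\Xi(X)$ be the set of closed convex cones other than $\{0\}$ and $X$. Given $K\in\Xi(X)$, we write $x\le y$ when $y-x\in K$, and denote the dual cone by $K^+$. The metric $\varrho(K,Q)$ is the Pompeiu-Hausdorff distance between $K\cap B_X$ and $Q\cap B_X$. It is comparable with the gap
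$$\delta(K,Q)=\max\Big\{\sup_{x\in K\cap B_X}\operatorname{dist}[x,Q],\ \sup_{x\in Q\cap B_X}\operatorname{dist}[x,K]\Big\},$$
since $\delta\le\varrho\le2\delta$ by [7, Lemma 5]. The indices of modulability, normality, solidity and sharpness are
$$\begin{aligned}
\mu(K)&=\sup\{r\ge0: rB_X\subset\operatorname{co}[(K\cup-K)\cap B_X]\},\\
\nu(K)&=\sup\{r\ge0: r[(B_X+K)\cap(B_X-K)]\subset B_X\},\\
\varphi(K)&=\sup\{r\ge0: e+rB_X\subset K\text{ for some unit vector }e\},\\
\tau(K)&=\sup\{r\ge0: r\|\cdot\|\le f\text{ on }K\text{ for some }f\in X^*\text{ of norm }1\}.
\end{aligned}$$

By a *lattice cone* we mean a normal and modulable $K\in\Xi(X)$ for which any two vectors have a supremum. In finite dimensions these are the simplicial cones, that is, the cones generated by a basis (Yudin [17]). Put
$$\rho_{\rm lat}(K)=\inf\{\varrho(K,Q): Q\text{ is a lattice cone}\},$$
with value $1$ if $X$ has no lattice cone. We compare this distance with a quantity that can be tested on $K$ alone.

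**Definition 1.** *A vector $z$ is an $\varepsilon$-positive part of $x$ if $z\ge0$, $z\ge x$, and*
$$\operatorname{dist}[w-z,K]\le\varepsilon(\|x\|+\|w\|)\quad\text{whenever }w\ge0\text{ and }w\ge x.$$
*The lattice defect $\lambda(K)$ is the infimum of the $\varepsilon>0$ for which every vector has an $\varepsilon$-positive part.*

A normal and modulable cone that is close to a lattice cone has a small defect (Proposition 1). Table 1 summarizes what we prove about the converse.

| Space | Indices bounded away from 0 | Worst ratio $\rho_{\rm lat}/\lambda$ | Reference |
|---|---|---|---|
| dimension $n$ | $\nu,\ \varphi$ | bounded independently of $n$ | Theorem 1 |
| dimension $n$ | $\mu,\ \tau$ | of order $\log n$ | Theorems 2 and 3 |
| dimension $n$ | $\mu,\ \nu$ | $O(n^2)$; unbounded even for Euclidean norms | Corollary 2, Theorem 3 |
| separable Banach | $\nu,\ \varphi$ | unbounded | Theorem 4 |

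Table 1. Error bounds for the lattice property

The first two rows concern two classical characterizations of simplices among convex bodies [2, 10]. In Bauer's, the affine functions on the body form a lattice. In Choquet's, the cone over the body is a lattice cone. Although the two are dual to each other, the first is stable uniformly in the dimension and the second is not.

Stability theorems for simplices such as Böröczky's [4] start from a volume inequality and have constants that depend on the dimension. The closest dimension-free results that we know are due to Zippin [18] and Kitaev [11]. Zippin showed that a finite dimensional space with projection constant close to 1 is close to $\ell_\infty^n$. Kitaev showed that a finite dimensional approximate $C^*$-algebra is close to a true one. These results start from a linear projection or a bilinear product, whereas Definition 1 supplies only a nonlinear operation. Oikhberg and Tradacete [13] study the stability of disjointness preserving operators, between spaces that are already lattices.

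The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal unless we say otherwise.

## 2 Approximate Positive Parts

### 2.1 The Role of Normality and Modulability

For a lattice cone $Q$, we write $x_Q^+$ and $|x|_Q$ for the positive part and the modulus of $x$.

**Lemma 1.** *Let $K\in\Xi(X)$ satisfy $\mu(K),\nu(K)\ge\kappa>0$. The following statements hold with constants depending only on $\kappa$.*

*(a) For every $y$ there is $k\in K$ with $y+k\in K$ and $\|k\|\le C\operatorname{dist}[y,K]$. Moreover, $\|y\|\le C\max\{\operatorname{dist}[y,K],\operatorname{dist}[-y,K]\}$.*

*(b) If $\varepsilon\le1$, the $\varepsilon$-positive parts of $x$ have norm at most $C\|x\|$, and any two of them differ by at most $C\varepsilon\|x\|$.*

*(c) Let $Q$ be a lattice cone with $\delta=\delta(K,Q)\le c$. Then $\mu(Q),\nu(Q)\ge c$, and the lattice operations of $Q$ are $C$-Lipschitz. Every $x$ has a $C\delta$-positive part for $K$ within $C\delta\|x\|$ of $x_Q^+$.*

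*Proof.* (a) Write $y=k_0+b$ with $k_0\in K$ and $\|b\|\le2\operatorname{dist}[y,K]$. Write $b=u-v$ with $u,v\in K$ of norm at most $C\|b\|$, and take $k=v$. The second inequality follows from the definition of $\nu$.

(b) By (a), $0$ and $x$ have an upper bound $w$ with $\|w\|\le C\|x\|$. An $\varepsilon$-positive part $z$ belongs to $K$ and satisfies $\operatorname{dist}[-z,K]\le\|w\|+\operatorname{dist}[w-z,K]\le C\|x\|$. If $z'$ is another one, both $z-z'$ and $z'-z$ are within $C\varepsilon\|x\|$ of $K$. Apply (a) to $z$ and to $z-z'$.

(c) Decompose $x$ over $K$ and move both terms into $Q$. For small $\delta$ this gives $x=u-v+x'$, where $u,v\in Q$ have norm at most $C\|x\|$ and $\|x'\|\le\|x\|/2$. Iteration yields $\mu(Q)\ge c$. If $y\in(B_X+Q)\cap(B_X-Q)$, then $\operatorname{dist}[\pm y,K]\le1+\delta(1+\|y\|)$. So (a) gives $\|y\|\le C$, that is, $\nu(Q)\ge c$. The Lipschitz property follows because $|x-y|_Q$ dominates $\pm(|x|_Q-|y|_Q)$ and is dominated by a vector of norm at most $C\|x-y\|$.

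The vectors $x_Q^+$ and $x_Q^+-x$ are within $C\delta\|x\|$ of $K$. By (a), some upper bound $z$ of $0,x$ for $K$ is within $C\delta\|x\|$ of $x_Q^+$. Let $w$ be any upper bound of $0,x$ for $K$. By (a) applied to $Q$, it is within $C\delta(\|x\|+\|w\|)$ of an upper bound $w'$ of $0,x$ for $Q$. Since $w'-x_Q^+\in Q$, we get $\operatorname{dist}[w-z,K]\le C\delta(\|x\|+\|w\|)$. □

**Proposition 1.** *If $\mu(K),\nu(K)\ge\kappa>0$, then $\lambda(K)\le C\rho_{\rm lat}(K)$, with $C$ depending only on $\kappa$.*

*Proof.* Use Lemma 1(c) when $\rho_{\rm lat}(K)$ is small. Otherwise, note that an upper bound of $0,x$ of norm at most $C\|x\|$ is a $C$-positive part of $x$. □

### 2.2 Order Unit Norms

Let $K$ be a pointed cone in $\Xi(V)$, with $V$ finite dimensional, and let $e\in\operatorname{int}K$. The *order unit norm* is $\|x\|_e=\min\{t\ge0:-te\le x\le te\}$. With this norm we call $V$ an *order unit space*. One then has $\nu(K)=\varphi(K)=1$, and $\operatorname{dist}[y,K]\le t$ means $y\ge-te$. A *state* is a functional $s\in K^+$ with $s(e)=1$.

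For any other norm, choose a unit vector $e$ with $e+\varphi(K)B_V\subset K$. The definitions give
$$\nu(K)\|x\|\le\|x\|_e\le\|x\|/\varphi(K).\tag{1}$$
Passing from one of these norms to the other changes $\lambda$ and $\delta$ by a factor of at most $1/(\nu(K)\varphi(K))$.

**Lemma 2.** *Let $V$ be an order unit space and $0<\eta\le1$. Suppose that for every unit vector $x$ there is $z\ge0,x$ such that $z\le w+\eta e$ for all $w\ge0,x$ with $\|w\|\le3$. Then $\lambda(K)\le\eta$.*

*Proof.* Taking $w=e$ gives $\|z\|\le2$. If $w\ge0,x$ and $\|w\|>3$, apply the hypothesis to $(1-t)z+tw$ with $t=1/\|w\|$. This gives $z\le w+\eta\|w\|e$. □

## 3 Solidity Gives a Dimension-Free Estimate

**Theorem 1.** *There are universal constants $\varepsilon_0,C>0$ with the following properties.*

*(a) If $V$ is an order unit space of dimension $n$ and $\lambda(K)<\varepsilon\le\varepsilon_0$, there are states $s_1,\dots,s_n$ such that*
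$$J:V\to\ell_\infty^n,\qquad Jx=(s_1(x),\dots,s_n(x)),$$
*is bijective and $\|J^{-1}\|\le1+C\varepsilon$.*

*(b) If $X$ is any finite dimensional normed space and $K\in\Xi(X)$ is pointed and solid, then*
$$\rho_{\rm lat}(K)\le\frac{C\,\lambda(K)}{(\nu(K)\varphi(K))^2}.$$

The difficulty is that each lattice operation may add an error, and the number of operations must not grow with $n$. We first show by a packing argument that a small defect forces many approximately two-valued elements to exist. They form a finite Boolean algebra, whose atoms provide the states. Two further lattice operations then give the linear rate.

### 3.1 Passing to an Ultraproduct

Let $V_k$ be finite dimensional order unit spaces whose cones have defect less than $1/k$. For each $x\in V_k$ choose a $(1/k)$-positive part $x^\oplus$. It has norm at most $3\|x\|$. Fix a free ultrafilter on $\mathbb N$. Limits are taken along it, and "almost all $k$" refers to it.

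Let $\mathbf V$ be the Banach space of bounded sequences $(x_k)$, $x_k\in V_k$, modulo those tending to zero. Write $[x_k]$ for the class of a sequence. Declare $[x_k]\ge0$ when $x_k\ge-t_ke$ with $t_k\to0$. The norm of $\mathbf V$ is then the order unit norm of $[e]$.

If $[w_k]\ge0$ and $[w_k]\ge[x_k]$, then $w_k+t_ke\ge0,x_k$ for some $t_k\to0$, and Definition 1 gives $[x_k^\oplus]\le[w_k]$. Thus $\mathbf V$ is a vector lattice with $[x_k]^+=[x_k^\oplus]$. By the Kakutani-Krein theorem [8], a vector lattice that is complete in an order unit norm is a space of continuous functions on a compact Hausdorff space. So we may write
$$\mathbf V=C(S),\qquad[e]=1.$$

We need a few standard facts about ultraproducts (cf. [3]). For uniformly bounded nonempty sets $A_k\subset V_k^r$, put $[A_k]=\{[a_k]:a_k\in A_k\}$. Such a set is called *internal*. A map $F$ on $[A_k]$, with values in $\mathbf V^l$ or $\mathbb R$, is *internal* if $F([a_k])=[F_k(a_k)]$ for uniformly bounded maps $F_k$ on $A_k$. For real values, the bracket denotes the limit. The following principle is used repeatedly.

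(P) If a property holds for almost all $k$ along every choice of $a_k\in A_k$, then for almost all $k$ it holds for every $a\in A_k$.

To see this, choose $a_k$ violating the property whenever possible.

**Lemma 3.** *(a) Internal sets are closed. Restrictions to internal sets and compositions of internal maps are internal. An internal map with values in $[B_k]$ can be induced by maps into $B_k$. The infimum of an internal real function, over a variable ranging in an internal set, is internal.*

*(b) Uniform limits of internal maps are internal. So are closed Pompeiu-Hausdorff limits of internal sets.*

*(c) For continuous $f:\mathbb R^r\to\mathbb R$, pointwise composition with $f$ is internal on every ball of $\mathbf V^r$.*

*(d) If $T$ is a finite subset of $\mathbb R^r$ or the unit circle in $\mathbb R^2$, then $C(S,T)$ is internal.*

*Proof.* For (a), choose nearest points and minimizers up to $1/k$ in the $k$-th space.

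For (b), let the $j$-th approximation be within $2^{-j}$ of the limit. By (P), for each $j$ and almost all $k$, the representatives of the $j$-th and $(j+1)$-th approximations in the $k$-th space are within $2^{1-j}$ of each other. Let $j(k)$ be the largest $j\le k$ such that this holds for all smaller indices. Then $j(k)\to\infty$, and the $j(k)$-th representatives induce the limit.

Expressions built from the variables and constants by linear operations and positive parts are internal. By the lattice Stone-Weierstrass theorem they approximate $f$ uniformly on compact sets. This proves (c).

For (d), let $F_k$ induce $F(x)=\max_S\operatorname{dist}[x(\cdot),T]$ on a large ball. The internal set $[\{F_k\le1/j\}]$ lies between $C(S,T)$ and $\{F\le1/j\}$. The nearest point map onto $T$ is continuous near $T$, so these sets converge to $C(S,T)$. □

### 3.2 A Packing Argument

The idea of looking for idempotents in an approximate unitary group is Kitaev's [11], who finds them with a fixed point theorem. We use instead a version of the classical fact that a totally bounded space has no expanding self-map (cf. [6]).

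**Proposition 2.** *The continuous functions with finitely many values are dense in $C(S)$.*

*Proof.* Let $G=C(S,\mathbb T)$, where $\mathbb T$ is the unit circle in $\mathbb C$. Let $H_0$ be the subgroup of functions with finitely many values, and $H$ its closure. By Lemma 3, $G=[G_k]$ is internal. So is $H$, as the limit of the sets $C(S,T_j)$, with $T_j$ the $j$-th roots of unity. Hence
$$d(u,v)=\inf_{h\in H}\max_S|\arg(u\bar v\bar h)|$$
is an internal, translation invariant pseudometric on $G$. It satisfies $d(u,v)\le3\|u-v\|$, where pairs of real vectors carry the maximum norm.

We claim that
$$d(u^2,v^2)\ge\min\{2d(u,v),\pi\}.\tag{2}$$
We may take $v=1$. Suppose that $d(u^2,1)<t<\pi$. Then $u^2=h\exp(i\vartheta)$ with $h\in H_0$ and $\vartheta$ real and continuous, $\|\vartheta\|<t$. Write $h=g^2$ with $g\in H_0$. The continuous function $u\bar g\exp(-i\vartheta/2)$ takes only the values $\pm1$, so it belongs to $H_0$. Therefore $d(u,1)\le t/2$, which proves (2).

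Fix $0<\eta\le\pi/8$. Let symmetric functions $d_k$ induce $d$, and let $f_k:G_k\to G_k$ induce $u\mapsto u^8$. By (2) and (P), for almost all $k$ and all $u,v\in G_k$,
$$d_k(u,v)\ge\eta\quad\Longrightarrow\quad\|u-v\|\ge\eta/4\ \text{ and }\ d_k(f_ku,f_kv)\ge7\eta.\tag{3}$$
Call a subset of $G_k$ *separated* if $d_k\ge\eta$ on its pairs of distinct points. Since $G_k$ is a bounded subset of a finite dimensional space, (3) shows that there is a separated set $E_k$ of largest finite cardinality.

By (3) again, $f_k(E_k)$ has the same cardinality, and $d_k\ge7\eta$ on its pairs of distinct points. No point can be added to it without destroying separation. Thus every point of $G$ is within $d$-distance $\eta$ of $[f_k(E_k)]$. Two points of the latter set coincide or are at $d$-distance at least $7\eta$. It follows that $d$ takes no value in $]2\eta,5\eta[$.

Since $\eta$ was arbitrary, $d$ takes no value in $]0,1]$. If $x\in C(S)$ and $\|x\|\le1$, then $d(\exp(ix),1)\le1$, and hence $\exp(ix)\in H$. Taking arguments, we approximate $x$ by continuous functions with finitely many values. □

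### 3.3 From Atoms to a Simplicial Cone

**Proposition 3.** *There is $\varepsilon_1>0$ such that every finite dimensional order unit space with $\lambda(K)<\varepsilon_1$ contains vectors $a_1,\dots,a_m$ with the following properties.*

*(a) $\|a_i\|\le5/4$, and some state is at least $3/4$ at $a_i$.*

*(b) For every $\xi\in\{-1,1\}^m$ there is $u$ with $\|u\|\le5/4$ and $\xi_iu\ge a_i-e/4$ for all $i$.*

*(c) For every unit vector $x$ there is $i$ such that $x\ge a_i-e/4$ or $-x\ge a_i-e/4$.*

*Proof.* Otherwise there are counterexamples $V_k$ with defect less than $1/k$. Form $\mathbf V=C(S)$ as above. By Lemma 3, $U=C(S,\{-1,1\})$ has the form $[U_k]$.

Distances in $U$ are 0 or 2. Replacing $U_k$ by a maximal subset with mutual distances at least 1 therefore does not change $[U_k]$. After this replacement $U_k$ is finite, and $[u_k]=[v_k]$ holds in $U$ exactly when $u_k=v_k$ for almost all $k$.

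The operations $\max$, $\min$ and $u\mapsto-u$ make $U$ a Boolean algebra with least element $-1$. They are induced by operations on $U_k$. Boolean algebras are defined by finitely many identities, so (P) shows that $U_k$ is a finite Boolean algebra for almost all $k$. Let $a_1,\dots,a_m$ be its atoms, and let $\preceq$ be its order. If $u_k\preceq v_k$ for almost all $k$, then $[u_k]\le[v_k]$ in $C(S)$.

Every element of $U$ has norm 1, and every element other than $-1$ attains the value 1. By (P), this gives (a) for almost all $k$.

For (b), take for $u$ the join of the atoms with $\xi_i=1$. Each of the other atoms lies below the complement of $u$. Complementation induces $u\mapsto-u$, so (P) gives the required inequalities for almost all $k$.

For (c), take any unit vectors $x_k\in V_k$. After a change of sign, $x=[x_k]$ attains the value 1. By Proposition 2, $x\ge9/10$ on some nonempty clopen set. Let $u=[u_k]\in U$ equal 1 exactly on this set, so that $x\ge u-1/10$. For almost all $k$, $u_k$ dominates an atom $a$, and $x_k\ge a-e/4$. Apply (P) once more.

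Thus almost all $V_k$ satisfy (a), (b) and (c), a contradiction. □

*Proof of Theorem 1.* (a) Take $\varepsilon_0\le\min\{\varepsilon_1,1\}$ and vectors $a_i$ as in Proposition 3. Let $s_i$ be a state maximizing $s(a_i)$, and put $\alpha_i=s_i(a_i)\ge3/4$. Define $J:V\to\ell_\infty^m$ by these states. Proposition 3(c) gives $\|Jx\|\ge\|x\|/2$, so $J$ is injective.

Choose $\varepsilon$-positive parts $x^\oplus$, and put
$$x\sqcup y=y+(x-y)^\oplus,\qquad x\sqcap y=-((-x)\sqcup(-y)).$$
Then $x\sqcup y\ge x,y$. If $w\ge x,y$ and the three vectors have norm bounded by a universal constant, then $x\sqcup y\le w+C\varepsilon e$. The reverse inequalities hold for $\sqcap$.

Fix $\xi\in\{-1,1\}^m$ and take $u$ as in Proposition 3(b). The vectors $w_i=2a_i+(1-2\alpha_i)e$ satisfy
$$w_i\le e,\qquad s_i(w_i)=1,\qquad w_i\le2a_i-e/2\le2\xi_iu,\qquad\|w_i\|\le4.$$
Put $y=(2u)\sqcup(-e)$ and $v=y\sqcap e$. Since $-e\le y,e$, we have $-(1+C\varepsilon)e\le v\le e$.

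If $\xi_i=1$, then $w_i\le y,e$. Hence $v\ge w_i-C\varepsilon e$ and $s_i(v)\ge1-C\varepsilon$. If $\xi_i=-1$, then $-w_i\ge2u,-e$. Hence $v\le y\le-w_i+C\varepsilon e$ and $s_i(v)\le-1+C\varepsilon$. We have found $v$ with
$$\|v\|\le1+C\varepsilon,\qquad\|Jv-\xi\|_\infty\le C\varepsilon.$$
By convexity such a vector exists for every $\xi$ in the unit ball of $\ell_\infty^m$. For small $\varepsilon_0$, successive approximation shows that $J$ is onto and that $\|J^{-1}\|\le(1+C\varepsilon)/(1-C\varepsilon)$. In particular, $m=n$.

(b) In the setting of (a), the simplicial cone $Q=J^{-1}(\mathbb R^n_+)$ contains $K$. If $x\in Q$ and $\|x\|\le1$, then $\|J(2x-e)\|_\infty\le1$. So $\|2x-e\|\le1+C\varepsilon$, and $x\ge-C\varepsilon e$. This gives $\delta(K,Q)\le C\varepsilon$.

For a general norm, pass to the order unit norm in (1) and back. If the defect in that norm is at least $\varepsilon_0$, use $\rho_{\rm lat}(K)\le1$ instead. □

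Part (a) has a formulation in which no norm is chosen.

**Corollary 1.** *Let $\Sigma\subset\mathbb R^d$ be a convex body and $0<\varepsilon\le c$. Suppose that every affine $f$ with $|f|\le1$ on $\Sigma$ has an affine $g\ge\max\{f,0\}$ on $\Sigma$ with the following property: $g\le h+\varepsilon$ on $\Sigma$ for all affine $h$ satisfying $\max\{f,0\}\le h\le3$ there. Then there is a $d$-simplex $\Delta$ with*
$$\Delta\subset\Sigma\subset\Delta+C\varepsilon(\Delta-\Delta).$$
*The constants $c$ and $C$ do not depend on $d$.*

*Proof.* The affine functions on $\Sigma$ form an order unit space whose states are the points of $\Sigma$. By Lemma 2 and Theorem 1(a), every point of $\Sigma$ is $\sum\sigma_is_i$ with $\sum\sigma_i=1$ and $\sum|\sigma_i|\le1+C\varepsilon$. Take $\Delta=\operatorname{co}\{s_i\}$. □

**Corollary 2.** *If $\dim X=n$ and $K\in\Xi(X)$ is normal and modulable, then*
$$\rho_{\rm lat}(K)\le Cn^2\lambda(K)/(\mu(K)\nu(K))^2.$$

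*Proof.* Take an Auerbach basis $(x_i)$ and vectors $w_i\ge\pm x_i$ of norm at most $2/\mu(K)$. Then $\sum w_i+B_X\subset K$, so $\varphi(K)\ge\mu(K)/(2n)$. Apply Theorem 1(b). □

## 4 Sharpness Costs a Logarithm

In finite dimensions, $\nu(K^+)=\mu(K)$ and $\varphi(K^+)=\tau(K)$ by [7, Theorems 6 and 8]. Also, $\delta(K^+,Q^+)=\delta(K,Q)$ by the theorem of Walkup and Wets [16]. To dualize Theorem 1, it remains to compare $\lambda(K^+)$ with $\lambda(K)$. The logarithm enters here, through the dyadic argument familiar from the theory of approximately convex functions [5, 12].

**Theorem 2.** *If $\dim X=n$ and $K\in\Xi(X)$ is sharp and modulable, then*
$$\rho_{\rm lat}(K)\le\frac{C\,\lambda(K)\log(n+1)}{(\mu(K)\tau(K))^2}.$$

*Proof.* Apply (1) to $K^+$. At the cost of the stated denominator, we may assume that $X^*$ has the order unit norm of some $e\in\operatorname{int}K^+$. Then $\Sigma=\{p\in K:e(p)=1\}$ is compact and $B_X=\operatorname{co}(\Sigma\cup-\Sigma)$. In particular, $\|p\|=e(p)$ on $K$, and the first part of Lemma 1(a) holds with constant 1.

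Let $\varepsilon>\lambda(K)$ and $\eta=28\varepsilon\lceil\log_2(n+1)\rceil$. We may assume that $\eta\le1$. By Theorem 1 and duality, it suffices to prove $\lambda(K^+)\le\eta$.

Fix $f\in X^*$ of norm 1. For $p\in K$, put
$$F(p)=\sup\{f(u)-3e(v):\ u,v\in K,\ u\le p+v\}.$$
This function is concave and positively homogeneous, and $F\ge\max\{f,0\}$ on $K$. If $h\ge0,f$ and $\|h\|\le3$, then $f(u)\le h(u)\le h(p)+3e(v)$. Hence
$$F\le h\quad\text{on }K.\tag{4}$$

We claim that
$$F(p_1+p_2)\le F(p_1)+F(p_2)+28\varepsilon\,e(p_1+p_2)\qquad(p_1,p_2\in K).\tag{5}$$
Normalize so that $e(p_1+p_2)=1$, and take $u,v\in K$ with $u\le p_1+p_2+v$. Since $f(u)\le1+e(v)$ and $F\ge0$, only pairs with $e(v)\le1/2$ matter.

Let $z$ be an $\varepsilon$-positive part of $u-p_1$. Both $u$ and $p_2+v$ are upper bounds of $0$ and $u-p_1$. So there are $k_1,k_2\in K$ of norm at most $4\varepsilon$ such that
$$0\le u-z+k_1\le p_1+k_1,\qquad0\le z\le p_2+v+k_2.$$
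It follows that $F(p_1)\ge f(u-z)-16\varepsilon$ and $F(p_2)\ge f(z)-3e(v)-12\varepsilon$. Adding these inequalities proves (5).

Apply (5) along a binary tree. Each level contributes at most $28\varepsilon\,e(p)$, so
$$F(p)\le\sum_jF(p_j)+\eta\,e(p)$$
whenever $p$ is a sum of at most $n+1$ vectors $p_j\in K$. By Carathéodory's theorem, $F\le\check F+\eta$ on $\Sigma$, where $\check F$ is the largest convex minorant of $F$ on $\Sigma$.

A finite concave function lying below a finite convex function on $\Sigma$ is separated from it by an affine function [15, Theorem 31.1]. We obtain $g\in X^*$ with $F\le g\le F+\eta$ on $\Sigma$. Then $g\ge0,f$, and (4) gives $g\le h+\eta e$ for all $h\ge0,f$ with $\|h\|\le3$. Lemma 2 yields $\lambda(K^+)\le\eta$. □

## 5 The Limits of Stability

### 5.1 The Logarithm Cannot Be Removed

The cones below are products of planar sectors whose openings vary slowly with the size of the coordinates. This logarithmic device goes back to the twisted sums of Ribe [14] and of Kalton and Peck [9].

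**Theorem 3.** *For all large $n$ and for $r\in\{1,2\}$, there is $K\in\Xi(\ell_r^{2n+1})$ with $\mu(K),\nu(K),\rho_{\rm lat}(K)\ge c$ and the following further properties.*

*(a) If $r=1$, then $\tau(K)\ge1/3$ and $\lambda(K)\le C/\log n$.*

*(b) If $r=2$, then $\lambda(K)\le C\log\log n/\log n$.*

*Proof.* We divide the proof into four steps.

*Step 1: the cone.* Put $\varepsilon=2/\log n\le1$ and
$$\psi(\alpha)=\min\{2,\ 1+\varepsilon\log(1/\alpha)\}\qquad(0\le\alpha\le1).$$
Write $y=(t,p,q)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. Let $T=\|p\|$ if $r=1$, and $T=t/\varepsilon$ if $r=2$. Define
$$K=\{y:\ t\ge0,\ p\ge0,\ \|p\|\le T,\ |q_i|\le p_i\psi(p_i/T)\text{ for all }i\},$$
where the last condition means $q=0$ if $T=0$. The function $\alpha\psi(\alpha)$ is concave, and $T$ is linear on $\{p\ge0\}$. Thus $K$ is a closed convex cone. The inclusions
$$\{t\ge\|p\|,\ |q|\le p\}\subset K\subset\{t\ge0,\ |q|\le2p\}$$
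give $\mu(K),\nu(K)\ge c$. For $r=1$, the functional $t+\sum p_i$ gives $\tau(K)\ge1/3$.

Put $\eta=\varepsilon$ if $r=1$, and $\eta=\varepsilon(1+\log(1/\varepsilon))$ if $r=2$.

*Step 2: comparison with simplicial cones.* The *profile* of $y$ is
$$\bar y=(|t|,|p_1|+|q_1|,\dots,|p_n|+|q_n|).$$
For nonzero $s=(s_0,\dots,s_n)\ge0$, put $a_i(s)=\psi(s_i/\|s\|)\in[1,2]$ and
$$L_s=\{y:\ t\ge0,\ |q_i|\le a_i(s)p_i\text{ for all }i\}.$$
These cones are simplicial, and their indices $\mu,\nu$ are bounded below.

If $0\le b_i\le s_i$ for $1\le i\le n$, $T>0$ and $\|b\|\le T$, then
$$\big\|\big(b_i\,|\psi(b_i/T)-a_i(s)|\big)_i\big\|\le\varepsilon\|s\|\big(2+\log^+(T/\|s\|)\big).\tag{6}$$
Indeed, $|\psi(\alpha)-\psi(\beta)|\le\varepsilon|\log(\alpha/\beta)|$ and $b_i\log(s_i/b_i)\le s_i$. Also, $\|b\|\log(\|s\|/T)\le\|s\|$ when $T\le\|s\|$.

Suppose that $\bar y\le s$. Then
$$y\in K\ \Rightarrow\ \operatorname{dist}[y,L_s]\le C\eta\|s\|,\qquad y\in L_s\ \Rightarrow\ \operatorname{dist}[y,K]\le C\eta\|s\|.\tag{7}$$
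In both cases, shrink the coordinates $q_i$ and apply (6) with $b=p$. For the second implication with $r=2$, first increase $t$ by $\varepsilon\|p\|$. In all cases $T\le\|s\|$ if $r=1$, and $T\le2\|s\|/\varepsilon$ if $r=2$. Since $L_s$ is unchanged by scaling $s$, (7) also holds when $\bar y\le Cs$.

*Step 3: the defect.* The modulus of $x=(t,p,q)$ for $L_s$ is
$$|x|_s=\Big(|t|,\ \big(\max\{|p_i|,|q_i|/a_i(s)\}\big)_i,\ \big(\operatorname{sgn}(p_iq_i)\min\{a_i(s)|p_i|,|q_i|\}\big)_i\Big).$$
Let $x\ne0$ and $z_s=(x+|x|_s)/2$. The profile of $z_s$ is at most $C\bar x$. Applying (6) with $b_i=\bar x_i$ and $T=\|\bar x\|$ gives
$$\|z_s-z_{\bar x}\|\le C\varepsilon\|s\|\qquad\text{if }s\ge\bar x.\tag{8}$$
By (7) and Lemma 1(a), some upper bound $z$ of $0,x$ for $K$ lies within $C\eta\|x\|$ of $z_{\bar x}$.

Let $w$ be any upper bound of $0,x$ for $K$, and put $s=\bar x+\bar w$. By (7), $w$ and $w-x$ are within $C\eta\|s\|$ of $L_s$. Their infimum for $L_s$ is $w-z_s$, and its negative part therefore has norm at most $C\eta\|s\|$. Its positive part has profile at most $Cs$. Now (7) and (8) give
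$$\operatorname{dist}[w-z,K]\le C\eta(\|x\|+\|w\|).$$
Thus $z$ is a $C\eta$-positive part of $x$, and $\lambda(K)\le C\eta$.

*Step 4: the distance to the lattice cones.* Let $Q$ be a simplicial cone, and suppose that $\theta=\delta(K,Q)+\eta$ is small. Step 3 and Lemma 1(b),(c) give
$$\big\|\,|x|_Q-|x|_{\bar x}\big\|\le C\theta\|x\|\qquad(x\ne0).\tag{9}$$
Let $x_i=(0,0,e_i)$ and $y_i=(0,e_i,0)$, where $(e_i)$ is the standard basis. Since $\psi(1)=1$, (9) yields $\||x_i|_Q-y_i\|\le C\theta$.

Let $\xi_i$ be independent symmetric random signs. In coordinates for which $Q$ is the orthant, symmetry gives
$$\mathbb E\Big|\sum\xi_ix_i\Big|_Q=\mathbb E\Big|\sum\xi_i|x_i|_Q\Big|_Q.\tag{10}$$
Moreover, $\mathbb E\|\sum\xi_i(|x_i|_Q-y_i)\|\le C\theta n^{1/r}$, by the triangle inequality for $r=1$ and by orthogonality for $r=2$.

Write $\mathbf 1=(1,\dots,1)$. Since $\psi(n^{-1/r})=2$, (9) puts the left side of (10) within $C\theta n^{1/r}$ of $(0,\mathbf 1/2,0)$. By (9) and the Lipschitz property of $|\cdot|_Q$, the right side is within $C\theta n^{1/r}$ of $(0,\mathbf 1,0)$. These two vectors are at distance $n^{1/r}/2$, so $\theta\ge c$. As $\eta\to0$, we get $\rho_{\rm lat}(K)\ge c$ for large $n$. □

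**Remark 1.** For the cones in Theorem 3(a), Theorem 1 and duality give $\lambda(K^+)\ge c$, although $\lambda(K)\to0$. A cone can thus be almost a lattice cone while its dual is not.

### 5.2 Finite Dimensionality Cannot Be Removed

The constants in Theorem 1 do not involve the dimension, but the proof of Proposition 2 uses total boundedness. Some such hypothesis is needed. The next construction perturbs a quotient map used by Aharoni and Lindenstrauss [1].

**Theorem 4.** *For every small $\varepsilon>0$ there are a separable Banach space $V$ and a cone $K\in\Xi(V)$ with*
$$\nu(K)=\varphi(K)=1,\qquad\lambda(K)\le16\varepsilon,\qquad\rho_{\rm lat}(K)\ge c.$$

*Proof.* Enumerate the rationals of $]0,1[$ as $d_1,d_2,\dots$. Let $D$ consist of the functions on $[0,1]$ that are continuous off these points, and are right continuous with left limits at them. Give $D$ the supremum norm.

The jump map $\partial g=(g(d_j)-g(d_j-))_j$ sends $D$ onto $c_0$. Every $a\in c_0$ has a preimage of norm at most $\|a\|$: use disjointly supported sawtooth functions of height at most $\|a\|/2$ when $a$ has finite support, and sum a series in general.

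The map $\partial$ has no bounded linear right inverse. Indeed, a preimage of the $j$-th basis vector has constant sign and modulus above $1/3$ on some open interval in any prescribed neighborhood of $d_j$. Choosing nested intervals gives signed sums of such preimages with arbitrarily large norm.

Put $Rg=(g(1/j)-g(0))_j\in c_0$ and
$$V=\{g\in D:\partial g=\varepsilon Rg\},\qquad K=\{g\in V:g\ge0\text{ pointwise}\}.$$
The space $V$ contains the constants, so $\nu(K)=\varphi(K)=1$. For $\varepsilon\le1/4$, successive approximation shows that
$$\text{every }g\in D\text{ is within }2\|(\partial-\varepsilon R)g\|\text{ of an element of }V.\tag{11}$$
If $x\in V$, the jumps of its pointwise positive part $x^+$ are at most $2\varepsilon\|x\|$. Applying (11) to $x^+$ and adding a constant gives $z\in V$ with $x^+\le z\le x^++16\varepsilon\|x\|$. Hence $\lambda(K)\le16\varepsilon$.

Suppose that $Q$ is a lattice cone in $V$ and that $\theta=\delta(K,Q)+\varepsilon$ is small. Lemma 1 gives
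$$\|x_Q^+-x^+\|\le C\theta\|x\|\qquad(x\in V).\tag{12}$$
The cone $Q$ contains $1+\frac12B_V$. Otherwise, separating a point of this ball from $Q$ would give a point of $(1+B_V)\subset K$ at distance at least $2/5$ from $Q$. Thus the order unit norm of $Q$ is equivalent to the given norm, with universal constants. By the Kakutani-Krein theorem, we can identify $(V,Q)$ with a space $C(S')$, the constant 1 being its unit.

Evaluation at $t\in[0,1]$ is represented by a signed Radon measure $\sigma_t$ on $S'$ of total mass 1. By (12) and Lusin's theorem, every Borel set $E$ satisfies
$$\sigma_t(E)\ge-C\theta,\qquad|2\sigma_t(E)-1|\ge1-C\theta.$$
So the negative part of $\sigma_t$ has mass at most $C\theta$, and its positive part takes only values within $C\theta$ of 0 or 1. Some point $\chi(t)$ has mass near 1. If not, every point would have an open neighborhood of mass near 0. Finite unions of such sets would again have mass near 0, contradicting compactness. Consequently, $\sigma_t$ is within $C\theta$ of the Dirac measure at $\chi(t)$.

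The map $\chi:[0,1]\to S'$ is continuous. If $t_j\to t$, then $\limsup|g(t_j)-g(t)|\le2\varepsilon\|g\|$ for $g\in V$. The Dirac measure at any cluster point of $\chi(t_j)$ is therefore within $C\theta$ of the one at $\chi(t)$, and the two points coincide.

Composition with $\chi$ now defines a linear map $A:V\to C[0,1]$ with $\|Ag-g\|\le C\theta\|g\|$. By (11), every $f\in C[0,1]$ is within $4\varepsilon\|f\|$ of $V$. Hence $A$ is bijective, and $\|A^{-1}f-f\|\le C\theta\|f\|$.

Let $\iota:c_0\to C[0,1]$ be piecewise linear interpolation at the points $1/j$, so that $R\iota=I$. Then
$$\partial A^{-1}\iota=\varepsilon RA^{-1}\iota,\qquad\|RA^{-1}\iota-I\|\le C\theta<1.$$
This gives a bounded linear right inverse of $\partial$, a contradiction. Thus $\theta$ is bounded below by a universal constant, and so is $\rho_{\rm lat}(K)$ for small $\varepsilon$. □

**Remark 2.** Two points remain open. The ultraproduct argument gives no numerical value for the constants in Theorems 1 and 2. Also, when only $\mu$ and $\nu$ are bounded below, Theorem 3 and Corollary 2 place the worst ratio $\rho_{\rm lat}/\lambda$ between the orders $\log n$ and $n^2$, and we have not determined its true order.
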